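\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Optimal Sample Complexity of\\
Purity Estimation with Limited Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit purity estimation for a learner who receives a \(d\)-dimensional state in pairs of copies, carries an \(r\)-dimensional quantum register within each pair, and keeps only classical data between pairs.
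Li, Liu, Tian, Qin, and Lui recently proved that the expected number of copies needed for small additive error \(\eps\) is
\[
\Theta\bigl(\max\{\eps^{-2},\min\{\sqrt d/\eps,\ d/(r\eps^2)\}\}\bigr).
\]
Their lower bound rests on a Fisher information estimate obtained from the spherical Laplacian of the full adaptive likelihood.
We give a short elementary proof of the same theorem, including arbitrary adaptation and random stopping.
Our hard instance hides \(d-1\) independent phases in a component of weight \(O(\eps)\).
A small shift of these phases makes them exactly independent of everything the learner has seen, so they can be redrawn in every round at little cost.
The memory constraint then enters through a single Cauchy--Schwarz inequality with \(r\) terms.
The lower bound uses no derivatives and no Haar integrals, and its constants are explicit.
\end{abstract}

\section{Introduction}\label{sec:introduction}

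The purity \(P(\rho)=\tr(\rho^2)\) of a state \(\rho\) on \(\CC^d\) is a standard example of a quantity that quantum memory makes easier to learn.
A learner who can store one whole copy reaches additive error \(\eps\) with \(O(\eps^{-2})\) SWAP tests \citep{ekert}.
A learner who can store nothing needs \(\Omega(\sqrt d)\) copies even at constant error \citep{cchl}, and \(O(\max\{\eps^{-2},\sqrt d/\eps\})\) copies suffice \citep{all}.

\citet{gong} considered the intermediate case of an \(r\)-dimensional register that is erased after every second copy.
They gave an estimator whose cost is of order
\begin{equation}\label{eq:rate}
R_{d,r}(\eps)=\max\bigl\{\eps^{-2},\min\{\sqrt d/\eps,\ d/(r\eps^2)\}\bigr\},
\end{equation}
and a lower bound with \(\sqrt{d/\eps}\) in place of \(\sqrt d/\eps\).
\citet{li} then proved that \(R_{d,r}(\eps)\) is optimal, and theirs is the only earlier proof we know.
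The obstacle is that all copies share one hidden parameter, about which an adaptive learner gradually acquires information.
They overcome it with an integration by parts on the sphere and second-moment estimates for the resulting scores.
We show that, for a different hard instance, a coupling removes the shared parameter altogether.

\subsection{Main Results}

We reprove the main theorem of \citet{li}: the optimal worst-case expected number of copies is \(\Theta(R_{d,r}(\eps))\) (Theorem~\ref{thm:complexity}).
The model is unchanged, so it allows every memory size, general outcome spaces, adaptive measurements, and random stopping.
Our contribution is the proof of the lower bound, given in Section~\ref{sec:lower}.
Table~\ref{tab:comparison} sets its steps beside those of the earlier proof.
The appendices contain a routine reduction to finitely many outcomes and, for completeness, a proof of the known upper bound.

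\begin{table}[htbp]
\caption{Ingredients of the two proofs of the lower bound.}
\label{tab:comparison}
\centering\small
\begin{tabular}{l>{\raggedright\arraybackslash}p{6.2cm}>{\raggedright\arraybackslash}p{5.6cm}}
\toprule
\textbf{Step} & \textbf{\citet{li}} & \textbf{This work}\\
\midrule
Hidden parameter & A Haar direction & Independent uniform phases\\\addlinespace
Across rounds & Laplacian and gradient identities on the sphere, a score identity, and covariance and martingale bounds for the scores & A quantile coupling (Lemma~\ref{lem:resampling}) and the usual fidelity bound\\\addlinespace
Within a round & A matrix inequality with pseudoinverses, uniform over the hidden direction & Cauchy--Schwarz for two fixed states (Lemma~\ref{lem:memory})\\\addlinespace
Testing error & An integral of Fisher information along a path of priors & The Hellinger chain rule (Lemma~\ref{lem:chain})\\
\bottomrule
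\end{tabular}
\end{table}

\subsection{Overview of Techniques}

\noindent\textbf{The testing problem.}
Let \(\gamma=\Theta(\eps)\), and let \(\ket\psi\) be an equal superposition of \(\ket1,\ldots,\ket{d-1}\) with random phases.
The learner receives noisy copies of \(\sqrt{1-\gamma}\ket0+\sqrt\gamma\ket\psi\) and must decide whether the coherence between \(\ket0\) and \(\ket\psi\) has been erased.
Erasing it lowers the purity by \(\Theta(\gamma)\).

\noindent\textbf{Redrawing the phases.}
Each phase is attached to a weight of about \(\gamma/d\).
After \(t\) rounds, its posterior is therefore typically within total variation \(O(\sqrt{t\gamma/d})\) of uniform.
Applying the posterior distribution function moves the phase by at most that amount and makes it uniform and independent of the record.
Doing this to all phases moves the state vector by squared distance \(O(\gamma\cdot t\gamma/d)\).
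The weight \(\gamma\) appears twice: it limits what the learner has found out, and it limits how much that knowledge matters for the next pair.
Summing over \(J\) rounds gives \(O(J^2\gamma^2/d)\).
Thus, until \(J\) is of order \(\sqrt d/\gamma\), the learner cannot tell whether the phases are fixed or redrawn for each pair.

\noindent\textbf{Using the memory limit.}
Once the phases are redrawn, every round receives one of two fixed states.
These differ only in the \(d-1\) coherences between \(\ket{0,a}\) and \(\ket{a,0}\).
In a suitable basis, an \(r\)-dimensional register preserves at most \(r\) of them.
Each round then contributes squared Hellinger distance \(O(\gamma^2r/d)\), which gives the term \(d/(r\eps^2)\).

\subsection{Related Work}

\noindent\textbf{Quantum memory and purity.}
Comparing a shared hidden state with one that is redrawn for each pair is the strategy of \citet{cgy} for purity testing and of \citet{gong} for estimation.
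They use a one-sided likelihood bound, which in the latter work loses \(J^2\eps/d\).
Our coupling replaces that step.
The rank count in Lemma~\ref{lem:memory} is modeled on the local memory bound of \citet{li}, with the known vector \(\ket0\) in the role of their hidden direction.
Like them, we handle random stopping by truncation.
The \(\eps^{-2}\) term is the usual argument with diagonal states, as in \citet[Lemma~3]{gong}.

\noindent\textbf{Inner products and state moments.}
Hiding a random vector at amplitude \(\sqrt\eps\) beside a known vector is an idea of \citet{all}, who used it for distributed inner product estimation.
For single-copy measurements, \citet{akresh} give a short proof of an \(\Omega(\sqrt{d/\eps})\) bound by partial transposition.
In the same setting, \citet{lee} settle purity estimation with multiplicative error, and \citet{liu} treats higher moments at constant error.

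\noindent\textbf{Interactive testing and transport.}
The closest classical argument is that of \citet{acharya}.
They bound the contribution of each round of an interactive test by what earlier rounds reveal about individual hidden coordinates.
We follow this plan with a coupling in place of mutual information.
The coupling is the transform of \citet{rosenblatt}, and bounding its cost one coordinate at a time is the method of \citet{talagrand}.
The approximate chain rule for Hellinger distance is due to \citet{jayram}; see also \citet[Lemma~D.2]{foster}.
We prove the forms of these tools that we need.

\section{Problem Setup and Measurement Model}\label{sec:model}

For probability vectors \(p,q\), write \(\TV(p,q)=\frac12\sum_y|p(y)-q(y)|\) and \(\Hel^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\), with integrals in the case of densities.
We use the joint convexity of \(\Hel^2\) and the standard inequalities
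\begin{equation}\label{eq:distances}
\TV(p,q)^2\le\Hel^2(p,q)\le\sum_y\frac{(q(y)-p(y))^2}{p(y)}.
\end{equation}

\subsection{Two-Copy Reset Quantum Memory}

A round uses two copies of \(\rho\).
The first passes through a quantum instrument, which produces a classical outcome and a register of dimension at most \(r\).
A POVM is then applied to this register together with the second copy, and nothing quantum is kept.
Every operation, and the decision to stop, may depend measurably on private randomness and all earlier outcomes.
Outcomes lie in standard Borel spaces.

A \emph{\(J\)-round test} runs for exactly \(J\) rounds and then accepts or rejects.
By convexity (Lemma~\ref{lem:finite} in Appendix~\ref{app:finite}), we may assume that the earlier outcomes of a test determine its next round, and that this round is a finite POVM with nonzero effects
\begin{equation}\label{eq:effects}
E_{s,y}=(M_s^\dagger\otimes I)B_{s,y}(M_s\otimes I),\qquad
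M_s:\CC^d\to\CC^r,\qquad \sum_sM_s^\dagger M_s=I.
\end{equation}
Here \(\{B_{s,y}\}_y\) is a POVM for each \(s\).
We write \(Y_t\) for the outcome \((s,y)\) of round \(t\) and \(H_t=(Y_1,\ldots,Y_t)\) for the record.

\subsection{Estimation Problem}

An estimator \(A\) is \emph{admissible} if, on every state \(\rho\), it stops almost surely and its output is within \(\eps\) of \(P(\rho)\) with probability at least \(3/4\).
The random number of copies it uses is \(T_A\).

\section{Purity Estimation}\label{sec:estimation}

\subsection{Optimal Sample Complexity}

\begin{theorem}[Optimal sample complexity; \citealp{li}]\label{thm:complexity}
Let \(d=2^n\) and \(r=2^k\) for integers \(n\ge1\) and \(0\le k\le n\), and let \(0<\eps\le1/50\).
For a universal constant \(C\),
\[
2^{-17}R_{d,r}(\eps)\le\inf_{A\text{ admissible}}\ \sup_\rho\E_\rho T_A\le C\,R_{d,r}(\eps).
\]
\end{theorem}

The upper bound is due to \citet{gong} and is reproved in Appendix~\ref{app:upper}.
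The rest of this section proves the lower bound.

\subsection{Matching Lower Bound by Resampling}\label{sec:lower}

\subsubsection{Hard Instance and Testing Bound}

Put \(m=d-1\), label the standard basis \(\ket0,\ldots,\ket m\), and fix \(0<\gamma<1\).
For \(u\in[0,1]^m\), define
\[
\ket{\psi_u}=\frac1{\sqrt m}\sum_{a=1}^me^{2\pi iu_a}\ket a,\qquad
\ket{\phi_u}=\sqrt{1-\gamma}\,\ket0+\sqrt\gamma\,\ket{\psi_u},
\]
and the two states
\begin{equation}\label{eq:states}
\rho_{0,u}=\frac I{2d}+\frac{1-\gamma}2\proj0+\frac\gamma2\proj{\psi_u},\qquad
\rho_{1,u}=\frac I{2d}+\frac12\proj{\phi_u}.
\end{equation}
Their spectra do not depend on \(u\), and
\begin{equation}\label{eq:difference}
\rho_{1,u}=\rho_{0,u}+\kappa X_u,\qquad
X_u=\ket0\bra{\psi_u}+\ket{\psi_u}\bra0,\qquad
\kappa=\tfrac12\sqrt{\gamma(1-\gamma)}.
\end{equation}
Since \(\tr(\rho_{0,u}X_u)=0\) and \(\tr(X_u^2)=2\),
\begin{equation}\label{eq:gap}
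P(\rho_{1,u})-P(\rho_{0,u})=\gamma(1-\gamma)/2.
\end{equation}
Throughout, \(U\) is uniform on \([0,1]^m\).

\begin{proposition}[Testing bound]\label{prop:testing}
Fix a \(J\)-round test.
For \(b\in\{0,1\}\), let \(\mathsf S_b\) be the law of its record when \(U\) is drawn once and every copy is \(\rho_{b,U}\).
Then
\[
\TV(\mathsf S_0,\mathsf S_1)\le\frac{180\,J\gamma}{\sqrt m}+\gamma\sqrt{\frac{5Jr}m}.
\]
\end{proposition}

The next two subsections supply the estimates behind the two terms, and Section~\ref{sec:summing} combines them.

\subsubsection{A Coupling for the Hidden Phases}

The usual fidelity bound shows that every measurement depends only weakly on the phases.

\begin{lemma}[Sensitivity]\label{lem:sensitivity}
Fix \(b\) and a finite POVM on \(N\) copies, and let \(p_u\) be its outcome law on \(\rho_{b,u}^{\otimes N}\).
Then
\[
\Hel^2(p_u,p_v)\le\frac{40N\gamma}m\,\|u-v\|^2.
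\]
\end{lemma}

\begin{proof}
A channel that does not depend on \(u\) maps \(\proj{\phi_u}\) to \(\rho_{b,u}\).
If \(b=0\), it first measures \(\{\proj0,I-\proj0\}\) and forgets the result.
In both cases it then replaces the state by \(I/d\) with probability \(1/2\).
Hence \(p_u(y)=\|F_y^{1/2}\phi_u^{\otimes N}\|^2\) for some POVM \(\{F_y\}\).
Cauchy--Schwarz and \(\sum_yF_y=I\) give \(\sum_y\sqrt{p_u(y)p_v(y)}\ge|\langle\phi_u|\phi_v\rangle|^N\), so
\[
\Hel^2(p_u,p_v)\le2N\bigl(1-|\langle\phi_u|\phi_v\rangle|\bigr)
\le N\|\phi_u-\phi_v\|^2\le\frac{4\pi^2N\gamma}m\|u-v\|^2.\qedhere
\]
\end{proof}

The next lemma is the main step, and it is purely classical.

\begin{lemma}[Resampling]\label{lem:resampling}
Let \(H\) take finitely many values, with a conditional law \(p_u\) given \(U=u\) that is positive and continuous in \(u\).
Suppose that \(\Hel^2(p_u,p_v)\le\beta\) whenever \(u\) and \(v\) differ in only one coordinate.
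Then some function \(V\) of \((U,H)\) is uniform on \([0,1]^m\), is independent of \(H\), and satisfies \(\E\|U-V\|^2\le m\beta\).
\end{lemma}

\begin{proof}
Let \(f_a\) be the conditional density of \(U_a\) given \(H\) and \(U_{<a}=(U_1,\ldots,U_{a-1})\), and set
\[
V_a=\int_0^{U_a}f_a(x)\dd x.
\]
Given \((H,U_{<a})\), the variable \(V_a\) is uniform and \(V_1,\ldots,V_{a-1}\) are fixed.
Thus \(V\) is uniform and independent of \(H\).
Writing \(1\) for the uniform density, we also have
\[
|V_a-U_a|=\Bigl|\int_0^{U_a}(f_a(x)-1)\dd x\Bigr|\le\TV(f_a,1)\le\Hel(f_a,1).
\]

Now condition on \(U_{<a}\).
Let \(q_x\) be the law of \(H\) given \(U_a=x\), and let \(\bar q=\int_0^1q_x\dd x\).
These are the averages of \(p_{(U_{<a},x,w)}\) and \(p_{(U_{<a},x',w)}\) over uniform \((x',w)\), so joint convexity gives \(\Hel^2(q_x,\bar q)\le\beta\).
By Bayes' rule, \(f_a(x)=q_x(H)/\bar q(H)\).
Therefore
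\[
\E[\Hel^2(f_a,1)\mid U_{<a}]
=\sum_h\bar q(h)\int_0^1\Bigl(\sqrt{q_x(h)/\bar q(h)}-1\Bigr)^2\dd x
=\int_0^1\Hel^2(q_x,\bar q)\dd x\le\beta.
\]
Take expectations and sum over \(a\).
\end{proof}

\subsubsection{One Round and the Memory Dimension}

A pair with freshly drawn phases is in the state \(\Omega_b=\E[\rho_{b,U}^{\otimes2}]\).
The following lemma is our only use of the register dimension.

\begin{lemma}[One round]\label{lem:memory}
Let \(p_b\) be the outcome law on \(\Omega_b\) of a POVM of the form~\eqref{eq:effects}.
Then \(\Hel^2(p_0,p_1)\le2\gamma^2r/m\).
\end{lemma}

\begin{proof}
Expand the tensor square of Equation~\eqref{eq:difference}.
Since \(\psi_U\) and \(i\psi_U\) have the same law, terms with unequal numbers of factors \(\ket{\psi_U}\) and \(\bra{\psi_U}\) average to zero.
Moreover, \(\ket{0,\psi}\bra{\psi,0}\) is linear in \(\proj\psi\), and \(\E\proj{\psi_U}=(I-\proj0)/m\).
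It follows that
\[
\Omega_1-\Omega_0=\frac{\kappa^2}m(K+K^\dagger),\qquad K=\sum_{a=1}^m\ket{0,e_a}\bra{e_a,0},
\]
where \(e_1,\ldots,e_m\) is \emph{any} orthonormal basis of \(\ket0^\perp\).

Fix \(s\).
As \(M_s\) has rank at most \(r\), we can choose this basis so that \(M_se_a=0\) for \(a>r\).
For \(E=E_{s,y}\), those indices have \(\bra{e_a,0}E=0\).
Cauchy--Schwarz on the remaining indices gives
\[
|\tr(EK)|^2=\Bigl|\sum_{a\le r}\bra{e_a,0}E\ket{0,e_a}\Bigr|^2
\le\tr\bigl(E\,(I\otimes\proj0)\bigr)\sum_{a\le r}\bra{0,e_a}E\ket{0,e_a}.
\]
The first factor is at most \(\frac{4d}{1-\gamma}p_0(s,y)\), because \(\Omega_0\succeq\frac I{2d}\otimes\frac{1-\gamma}2\proj0\).
The second factor sums over \(y\) to at most \(r\|M_s\ket0\|^2\), and then over \(s\) to at most \(r\).
By Equation~\eqref{eq:distances},
\[
\Hel^2(p_0,p_1)\le\frac{4\kappa^4}{m^2}\sum_{s,y}\frac{|\tr(E_{s,y}K)|^2}{p_0(s,y)}
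\le\frac{\gamma^2(1-\gamma)dr}{m^2}\le\frac{2\gamma^2r}m.\qedhere
\]
\end{proof}

\subsubsection{Summing over Adaptive Rounds}\label{sec:summing}

We need the following form of the chain rule of \citet{jayram}.

\begin{lemma}[Chain rule]\label{lem:chain}
Let \(\mathsf P,\mathsf Q\) be laws of \(H_J=(Y_1,\ldots,Y_J)\) with the same finite support, and let \(p_t,q_t\) be their conditional laws of \(Y_t\) given \(H_{t-1}\).
Then
\[
\TV(\mathsf P,\mathsf Q)^2\le\frac52\sum_{t=1}^J\E_{\mathsf P}\Hel^2(p_t,q_t).
\]
\end{lemma}

\begin{proof}
For \(\ell,x>0\),
\begin{equation}\label{eq:reciprocal}
\frac1{1+\ell x}-\frac1{1+\ell}=-\frac{\ell(x-1)}{(1+\ell)^2}+\frac{\ell^2(x-1)^2}{(1+\ell)^2(1+\ell x)}.
\end{equation}
The last term is at most \(\frac54(\sqrt x-1)^2\), because \((1+\ell)^2(1+\ell x)\ge\ell^2(1+4x)\ge\frac45\ell^2(1+\sqrt x)^2\).
Work under \(\mathsf P\), and let \(L_t=\mathsf Q(H_t)/\mathsf P(H_t)\), with \(L_0=1\).
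Take \(\ell=L_{t-1}\) and \(x=q_t(Y_t)/p_t(Y_t)\).
Given \(H_{t-1}\), the mean of \(x\) is \(1\) and the mean of \((\sqrt x-1)^2\) is \(\Hel^2(p_t,q_t)\).
Summing over \(t\) yields
\[
\E\frac1{1+L_J}-\frac12\le\frac54\sum_{t=1}^J\E\Hel^2(p_t,q_t).
\]
By Equation~\eqref{eq:reciprocal} with \(\ell=1\), the left side equals \(\E\frac{(L_J-1)^2}{4(1+L_J)}\).
By Cauchy--Schwarz, this is at least \(\frac18(\E|L_J-1|)^2=\frac12\TV(\mathsf P,\mathsf Q)^2\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:testing}]
Let \(\mathsf F_b\) be the law of the record when every round receives a fresh pair in the state \(\Omega_b\).
All states involved are positive definite, so \(\mathsf S_0,\mathsf S_1,\mathsf F_0,\mathsf F_1\) have the same support.
Lemmas~\ref{lem:memory} and~\ref{lem:chain} give
\begin{equation}\label{eq:fresh}
\TV(\mathsf F_0,\mathsf F_1)^2\le5J\gamma^2r/m.
\end{equation}

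To compare \(\mathsf S_b\) with \(\mathsf F_b\), fix \(t\) and work in the experiment where \(U\) is drawn once.
The record \(H=H_{t-1}\) is the outcome of a POVM on \(2(t-1)\) copies.
By Lemma~\ref{lem:sensitivity}, we may apply Lemma~\ref{lem:resampling} with \(\beta=80(t-1)\gamma/m\).
This gives a uniform \(V\), independent of \(H\), with \(\E\|U-V\|^2\le80(t-1)\gamma\).

Let \(\pi^H_u\) be the outcome law on \(\rho_{b,u}^{\otimes2}\) of the POVM that the test selects after seeing \(H\).
The conditional laws of \(Y_t\) under \(\mathsf S_b\) and \(\mathsf F_b\) are, respectively,
\[
p_t=\E[\pi^H_U\mid H],\qquad q_t=\E[\pi^H_V\mid H].
\]
The first identity holds because the register is reset, and the second because \(V\) is uniform given \(H\).
Joint convexity and Lemma~\ref{lem:sensitivity} with \(N=2\) now give
\[
\E\Hel^2(p_t,q_t)\le\E\Hel^2(\pi^H_U,\pi^H_V)\le\frac{80\gamma}m\E\|U-V\|^2\le\frac{6400(t-1)\gamma^2}m.
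\]
Lemma~\ref{lem:chain} then yields
\begin{equation}\label{eq:shared}
\TV(\mathsf S_b,\mathsf F_b)^2\le8000J^2\gamma^2/m\le(90J\gamma)^2/m.
\end{equation}
Apply the triangle inequality along \(\mathsf S_0,\mathsf F_0,\mathsf F_1,\mathsf S_1\), using Equations~\eqref{eq:fresh} and~\eqref{eq:shared}.
\end{proof}

\subsubsection{From Testing to Estimation with Random Stopping}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:complexity}]
Let \(A\) be admissible.
We may assume that \(\bar T=\sup_\rho\E_\rho T_A\) is finite, and we put \(J=\lfloor8\bar T\rfloor\).
On every state, Markov's inequality gives \(\Pr(T_A>J)\le\bar T/(J+1)<1/8\).
Run \(A\) for exactly \(J\) rounds, discarding the remaining copies if it stops early and returning \(0\) if it has not stopped.
The result is within \(\eps\) of the purity with probability at least \(5/8\).
Given two purity values more than \(2\eps\) apart, thresholding at their midpoint therefore gives a \(J\)-round test whose acceptance probabilities differ by at least \(1/4\).

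First take the states in Equation~\eqref{eq:states} with \(\gamma=5\eps\le1/10\).
By Equation~\eqref{eq:gap}, their purities differ by at least \(9\eps/4\).
One of the two terms in Proposition~\ref{prop:testing} must then be at least \(1/8\).
Since \(m\ge d/2\),
\[
J\ge\min\Bigl\{\frac{\sqrt m}{1440\gamma},\ \frac m{320r\gamma^2}\Bigr\}
\ge\frac1{16000}\min\Bigl\{\frac{\sqrt d}\eps,\ \frac d{r\eps^2}\Bigr\}.
\]

Next take \(\diag(\frac34,\frac14,0,\ldots,0)\) and \(\diag(\frac34+2\eps,\frac14-2\eps,0,\ldots,0)\), whose purities differ by \(2\eps+8\eps^2\).
On these states, a test is a randomized function of \(2J\) independent coin flips.
By Equation~\eqref{eq:distances}, the two coins have squared Hellinger distance at most \(64\eps^2/3\).
Lemma~\ref{lem:chain} gives \(1/16\le320J\eps^2/3\), so \(J\ge\eps^{-2}/2000\).

Together these bounds show that \(\bar T\ge J/8\ge R_{d,r}(\eps)/128000\ge2^{-17}R_{d,r}(\eps)\).
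\end{proof}

\section{Discussion}\label{sec:discussion}

Equation~\eqref{eq:shared} uses the reset between rounds and nothing else about the model.
If each round is an arbitrary POVM on \(\ell\) copies, the same proof bounds the distance between shared and redrawn phases by \(45\ell J\gamma/\sqrt m\).
A lower bound for another reset model therefore needs only a replacement for Lemma~\ref{lem:memory}.
The argument does not cover a register that persists across rounds, since the coupling conditions on a classical record.

The analysis of \citet{li} gives more than Theorem~\ref{thm:complexity}.
It determines the order of the largest Fisher information available for a depolarized Haar state, and they apply it to purest state identification.
We have not reproved those additional results.

\section{Conclusion}

The optimal lower bound for purity estimation in the two-copy reset model follows from two elementary facts.
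Phases hidden at weight \(O(\eps)\) can be redrawn unnoticed for on the order of \(\sqrt d/\eps\) rounds.
Once they are redrawn, an \(r\)-dimensional register sees only \(r\) of the \(d-1\) coherences that carry the purity gap.

\section*{AI Use Statement}
An AI system developed the proofs and wrote this manuscript.
It has not undergone independent human review.

\appendix
\section{Measurement Model: Finite Outcomes}\label{app:finite}

\begin{lemma}[Finite outcomes suffice]\label{lem:finite}
Let \(J\ge1\).
Every \(J\)-round test has the same acceptance probabilities as one in which each round is a finite POVM of the form~\eqref{eq:effects}, determined by the earlier outcomes.
\end{lemma}

\begin{proof}
We use the Richter--Tchakaloff theorem: the mean of an integrable random vector in a finite-dimensional space is a convex combination of finitely many of its values \citep[see][]{bayer}.

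Count private randomness as part of the outcomes, and view a POVM as an instrument with trivial output.
The test is then a sequence of \(2J\) instruments.
Let \(\nu\) be the outcome law of the first one on a maximally mixed input.
By the Radon--Nikodym theorem, this instrument has a bounded, completely positive density \(\mathcal I_s\) with respect to \(\nu\).
Let \(0\preceq T_s\preceq I\) be the acceptance operator of the rest of the test after outcome \(s\), acting on the register and the remaining copies.
For \(s\sim\nu\), the pair
\[
\bigl(\mathcal I_s^\dagger(I),\ (\mathcal I_s^\dagger\otimes\mathrm{id})(T_s)\bigr)
\]
has mean \((I,T)\), where \(T\) is the acceptance operator of the whole test.
Choose finitely many outcomes \(s_j\) and convex weights \(w_j\) with the same mean.
Then \(\{w_j\mathcal I_{s_j}\}_j\) is an instrument with the same output register, and following it by the original continuations leaves \(T\) unchanged.

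Repeat this in each of the finitely many continuations until all \(2J\) levels are finite.
Finally, split the first instrument of every round into individual Kraus operators, ignore the extra labels in later decisions, and delete zero effects.
\end{proof}

\section{Purity Estimation: Upper Bound}\label{app:upper}

Nothing in this appendix is new.
The collision estimator is analyzed by \citet{all} and \citet{lee}.
The second estimator is the partial SWAP test of \citet{gong}, in the block form used by \citet{li}.
By Chebyshev's inequality, it suffices to construct an unbiased estimator of \(P=P(\rho)\) with variance at most \(\eps^2/4\).

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:complexity}]
\emph{Collisions.}
For a Haar unit vector \(v\in\CC^D\) and \(B\succeq0\), the standard moment formula gives
\[
\E\bra vB\ket v^2=\frac{(\tr B)^2+\tr(B^2)}{D(D+1)},\qquad
\E\bra vB\ket v^j\le\frac{j!\,(\tr B)^j}{D^j}.
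\]
Draw a Haar basis \(v_1,\ldots,v_d\), and put \(q_x=\bra{v_x}\rho\ket{v_x}\) and \(G=\sum_xq_x^2\).
Then \(\E G=(1+P)/(d+1)\).
Given \(v_1\), the vector \(v_2\) is Haar in \(v_1^\perp\), so \(\E[q_2^2\mid v_1]\le(1+P)/(d(d-1))\).
Hence
\[
\Var G\le\frac{24}{d^3}+\frac{(1+P)^2}{d(d+1)}-\frac{(1+P)^2}{(d+1)^2}\le\frac{28}{d^3}.
\]
Measure \(N\) copies in this basis, where \(2\le N\le d\), and let \(\widehat G\) be the fraction of the \(\binom N2\) pairs of outcomes that agree.
Given the basis, disjoint pairs are independent, so \(\widehat G\) has mean \(G\) and variance at most \(4G/N^2+4\sum_xq_x^3/N\).
Thus \((d+1)\widehat G-1\) is unbiased for \(P\), with variance at most
\[
(d+1)^2\Bigl(\frac{28}{d^3}+\frac8{dN^2}+\frac{24}{d^2N}\Bigr)\le\frac{135d}{N^2}.
\]
If \(24\sqrt d/\eps\le d\), take \(N=\lceil24\sqrt d/\eps\rceil\).
Otherwise \(d<576/\eps^2\), and we average \(\lceil540/(d\eps^2)\rceil\) independent batches with \(N=d\).
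This uses no register and \(O(\max\{\eps^{-2},\sqrt d/\eps\})\) copies, which settles the case \(r=1\).

\emph{Block SWAP tests.}
Let \(r\ge2\).
In each round, divide a fresh Haar basis into \(d/r\) blocks of size \(r\).
Measure which block contains the first copy, and store the resulting state.
If the second copy is found in the same block, apply the SWAP test.
The effect of the antisymmetric outcome is a projector of rank \(d(r-1)/2\) inside the antisymmetric subspace, which has dimension \(d(d-1)/2\).
By Schur's lemma, its Haar average is \((r-1)/(d-1)\) times the projector onto that subspace.
This outcome therefore has probability \(\alpha(1-P)\), where \(\alpha=\frac{r-1}{2(d-1)}\ge\frac r{4d}\).
If \(Z\) is its frequency in \(J\) rounds, then \(1-Z/\alpha\) is unbiased for \(P\) and has variance at most \(1/(\alpha J)\).
Hence \(O(d/(r\eps^2))\) copies suffice.

Since \(d/(r\eps^2)\ge\eps^{-2}\), the cheaper of the two estimators uses \(O(R_{d,r}(\eps))\) copies.
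\end{proof}

\end{document}
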